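\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Symmetry Forces Sharpness-Aware Minimization\\ to Hallucinate Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) stops at a nonstationary point if its ascent step lands on a minimizer. Park, Jang, Ryu and Yang named such points \emph{hallucinated minimizers} and proved that they exist near local maximizers. The usual neural network losses have no local maximizers. We show that the symmetries of a network force hallucination by themselves. For any architecture with exchangeable units, every local minimizer is the target of a hallucinated minimizer at almost every loss level between its own loss and that of the best network with collapsed units. The obstruction is topological, and on compact sublevel sets no continuous choice of ascent direction removes it. Sign symmetry also forces attraction. For pre-normalization Transformers of any size, and for the targets of almost every teacher network, full-batch SAM has attracting hallucinated minimizers at every sufficiently small radius. Their excess loss stays bounded away from zero as the radius tends to zero.
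\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM) \citep{foret} seeks parameters whose whole neighborhood has low loss. Given a loss $f\colon\R^d\to\R$, a radius $\rho>0$ and a step size $\eta>0$, it iterates
\begin{equation}\label{eq:sam}
x_{k+1}=x_k-\eta\nabla f(x_k^+),\qquad x^+:=x+\rho\,u(x),\qquad u(x):=\frac{\nabla f(x)}{\|\nabla f(x)\|}.
\end{equation}
The point $x^+$ is meant to be the worst point near $x$. Park et al.\ \citep{park} observed that it can instead be a minimizer, so that SAM stops although $\nabla f(x)\neq0$. They proved that these \emph{hallucinated minimizers} exist at large radii when $f$ has a minimizer and a suitable local maximizer. They also gave a sufficient condition for attraction and found the phenomenon in neural network training.

\paragraph{A gap between the theory and neural networks.}
With a trainable output bias and the squared or cross-entropy loss, $f$ is strictly convex along each output-bias coordinate. It therefore has no local maximizer, and the existence theorems of \citep{park} do not apply. Moreover, for $d\ge2$ the points built in those theorems never satisfy the attraction condition of \citep{park} (Appendix~\ref{app:compare}). Three questions remain. Why do networks hallucinate? Can a different ascent step prevent it, as asked at the end of \citep{park}? Do standard architectures have hallucinated minimizers that attract the iterates?

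\paragraph{Our results.}
Symmetry answers all three. If no point of the level set $\{f=c\}$ is sent to a given minimizer, then $\{f\le c\}$ can be contracted onto that minimizer. A network loss, however, is invariant under exchanges of units, and at low loss no parameter is fixed by all exchanges. A Borsuk--Ulam theorem shows that such a set cannot be contractible. When the symmetry is a change of sign, a minimizer and its mirror image also share their Hessian in the flipped variables, and this yields stability.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item We prove that a non-contractible sublevel set produces a hallucinated minimizer at exactly that loss level (Theorem~\ref{thm:top}).
\item We prove that broken symmetry produces hallucinated minimizers over every minimizer and throughout a range of loss levels, with no overparameterization or genericity assumption (Theorem~\ref{thm:sym}). In deep ReLU networks (in the Clarke sense) and in Transformers, they occur at arbitrarily small radii (Corollary~\ref{cor:small}).
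\item We prove an impossibility theorem for modified ascent steps that covers ASAM, Fisher SAM and unnormalized SAM (Theorem~\ref{thm:variants}).
\item We prove that attracting hallucinated minimizers exist for even losses with nondegenerate minimizers, as in low-rank adaptation (Theorem~\ref{thm:even}), and for Transformers at every small radius (Theorem~\ref{thm:attract} and Corollary~\ref{cor:transformer}).
\end{itemize}
All results concern full-batch gradients, and the attraction results are local.

\subsection{Related work}

\paragraph{Failure modes of SAM.}
The closest work is \citep{park}. We take from it the notion of a hallucinated minimizer and the idea of applying Lagrange multipliers to the distance from a minimizer. Earlier, Si and Yun \citep{siyun} gave a one-dimensional sinusoid, tuned to $\rho$, on which SAM converges to a nonstationary point. Trapping at saddles \citep{compagnoni} is different, since saddles are stationary. Wen et al.\ \citep{wen} describe the intended behavior of SAM near a manifold of minimizers as $\rho\to0$ with the initialization fixed. Our basins move with $\rho$, so the two results are compatible.

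\paragraph{Variants of the ascent step.}
ASAM \citep{kwon} and Fisher SAM \citep{kim} change the geometry of the perturbation, and unnormalized SAM \citep{andriushchenko} changes its length. Adly and Le \citep{adly} recover exact stationarity on $L$-smooth losses by clipping the length below $\|\nabla f(x)\|/L$. Theorem~\ref{thm:variants} shows that changing the direction alone cannot replace a safeguard of this kind.

\paragraph{Symmetry and topology of loss landscapes.}
Permutation symmetry is known to create saddles and copies of minima \citep{brea,simsek}, and mirror symmetries are known to constrain learning \citep{ziyin}. Dinh et al.\ \citep{dinh} used rescaling symmetries to change the sharpness of a minimizer, and we borrow that device to reach small radii. Sublevel sets of wide networks can be connected \citep{nguyen}, so counting components would not suffice here. Our deformation argument follows the critical point theory of distance functions \citep{milnor,grove}. The principle that a $2$-group acting on a finite-dimensional contractible complex has a fixed point is due to Smith \citep{bredon}; we use a quantitative form.

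\subsection{Notation and terminology}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar B_r(x)$ for the closed ball, $d(x,C)$ for the distance to a set, and $X_c:=\{f\le c\}$. For a vector-valued map $h$, $\nabla h$ is its Jacobian. Smooth means $C^\infty$. A square matrix is \emph{positive stable} if all its eigenvalues have positive real part.

For locally Lipschitz $f$, $\partial f$ is the Clarke subdifferential \citep{clarke}, which equals $\{\nabla f\}$ when $f\in C^1$. A value $c$ is \emph{regular} if $0\notin\partial f(x)$ whenever $f(x)=c$. Almost every value is regular for smooth $f$, by Sard's theorem. All but finitely many are regular for definable $f$ \citep{bolte}, which includes ReLU networks with the usual losses.

\section{Existence of hallucinated minimizers}\label{sec:2}

This section derives hallucination first from topology and then from symmetry, and extends the conclusion to other ascent steps.

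\begin{definition}[Hallucinated minimizers over $x_\star$]
Let $f$ be locally Lipschitz with a local minimizer $x_\star$. A point $x$ is a \emph{hallucinated minimizer over $x_\star$ at radius $\rho>0$} if $0\notin\partial f(x)$ and
\[
x+\rho\,v/\|v\|=x_\star\qquad\text{for some }v\in\partial f(x).
\]
\end{definition}

For $f\in C^1$ this says that $\nabla f(x)\ne0$ and $x^+=x_\star$. By continuity, $x$ is then a local minimizer of $y\mapsto f(y^+)$, so it is hallucinated in the sense of \citep{park}. At a kink of a ReLU network, $v$ need not be the subgradient that automatic differentiation returns.

\subsection{Existence with non-contractible sublevel sets}

\begin{theorem}\label{thm:top}
Let $f\colon\R^d\to\R$ be locally Lipschitz, let $x_\star$ be a local minimizer, and let $c>f(x_\star)$ be regular. If $R>0$ and $X_c\cap\bar B_R(x_\star)$ is not contractible, then there is a hallucinated minimizer $x_h$ over $x_\star$ with $f(x_h)=c$ and radius $\rho\le R$.
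\end{theorem}

\begin{proof}[Sketch of proof]
Suppose that no gradient on the level set points at $x_\star$. Then each point of the level set has a direction that decreases both the loss and the distance to $x_\star$. Gluing these directions gives a flow that contracts $X_c\cap\bar B_R(x_\star)$. Appendix~\ref{app:top} has the full proof.
\end{proof}

An isolated local maximizer cuts a cavity out of the sublevel sets just below it, which is the situation in \citep{park}. Theorem~\ref{thm:top} shows that a second component, a loop or any other hole serves equally well.

\subsection{Existence with broken symmetry}

\begin{definition}[Mirror group]
A \emph{mirror group} of $f$ is a finite group $G$ of commuting orthogonal involutions with $f(gx)=f(x)$ for all $g\in G$. We write $\Fix$ for the subspace fixed by all of $G$, $d_G$ for its codimension, and $f_G:=\inf_{\Fix}f$.
\end{definition}

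\begin{theorem}\label{thm:sym}
Let $f$ be locally Lipschitz with mirror group $G$, and let $x_\star$ be any local minimizer. For every regular value $c$ with $f(x_\star)<c<f_G$, there is a hallucinated minimizer $x_h$ over $x_\star$ with
\[
f(x_h)=c\qquad\text{and}\qquad \rho\le R:=2d_G\,d(x_\star,\Fix).
\]
The hypothesis $c<f_G$ can be weakened to $f>c$ on $\Fix\cap\bar B_R(x_\star)$.
\end{theorem}

The proof is in Appendix~\ref{app:sym}.

\paragraph{Mirror groups of neural networks.}
The following groups preserve the network function and the parameter norm. They are thus mirror groups for every dataset and loss, with or without weight decay.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Exchangeable units.} Index $2^k$ neurons, channels or heads of a layer by $(\mathbb Z/2)^k$, and let this group act by translation. On $\Fix$ these units are identical. A general width $m$ splits into powers of two, which leaves at most $\log_2(m+1)$ distinct units on $\Fix$.
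\item \emph{Odd activations.} In a feedforward \texttt{Tanh} network, negate the incoming weights, biases and outgoing weights of one hidden layer. On $\Fix$ the network is constant.
\item \emph{Attention.} Negate the query and key matrices $(W_Q,W_K)$ of one attention sublayer without query and key biases. On $\Fix$ its attention is uniform.
\end{itemize}
Hence every local minimizer that beats the collapsed networks is the target of a continuum of hallucinated minimizers, with losses arbitrarily close to its own. For the \texttt{Tanh} architecture used in \citep{park}, it only has to beat the constant predictors.

The proofs use nothing about $x_\star$ except $f(x_\star)<c$. If the infimum of $f$ is not attained, as for cross-entropy on separable data, they still give points of loss $c$ whose ascent step lands on any chosen network of smaller loss.

\paragraph{Small radii.}
The bound $R$ involves only the parameters moved by $G$. In a deep network these can be made small without changing the function.

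\begin{definition}[Shrinkable and dominant blocks]\label{def:shrink}
Write $x=(\theta,\xi)$. The block $\theta$ is \emph{shrinkable} if, for each $\lambda\in(0,1]$, there is a positive diagonal matrix $S_\lambda$ such that $T_\lambda:=\diag(\lambda I,S_\lambda)$ satisfies $f\circ T_\lambda=f$. It is \emph{dominant} if, in addition, $\lambda\|S_\lambda^{-1}\|\to0$ as $\lambda\to0$.
\end{definition}

There are two main examples, both without weight decay. In a ReLU network with consecutive hidden layers $j$ and $j+1$, the block $\theta=(W_j,b_j,W_{j+1})$ is shrinkable: multiply $b_{j+1}$ by $\lambda^2$ and $W_{j+2}$ by $\lambda^{-2}$. Permutations of layer $j$ move only this block.

By a \emph{pre-normalization Transformer} we mean any network containing an attention sublayer that has no query or key biases and is the only consumer of a normalization layer with trainable gain $\gamma$ and optional bias $\beta$. Then $\theta=(W_Q,W_K)$ is dominant, with $S_\lambda$ given by
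\begin{equation}\label{eq:scale}
(\gamma,\beta)\mapsto\lambda^{-1}(\gamma,\beta),\qquad (W_V,W_O)\mapsto\lambda^{1/2}(W_V,W_O),\qquad b_V\mapsto\lambda^{-1/2}b_V,
\end{equation}
and the identity elsewhere. Indeed, $T_\lambda$ leaves the queries and keys unchanged. It multiplies the values by $\lambda^{-1/2}$, which the output projection $W_O$ undoes.

\begin{corollary}\label{cor:small}
In Theorem~\ref{thm:sym}, suppose that $G$ acts only on a shrinkable block $\theta$, and write $x_\star=(\theta_\star,\xi_\star)$. For every regular $c\in(f(x_\star),f_G)$, hallucinated minimizers of loss $c$ exist at arbitrarily small radii, over rescaled copies $T_\lambda x_\star$. If $\theta$ is dominant, $f_G$ can be replaced by $\inf\{f(\theta,\xi_\star):(\theta,\xi_\star)\in\Fix\}$.
\end{corollary}

For a Transformer, the range of $c$ thus extends up to the loss obtained by setting $W_Q=W_K=0$ in the trained model.

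\subsection{Existence with modified ascent steps}

Now replace $x^+$ in \eqref{eq:sam} by a general perturbed point $\Phi_\rho(x)$. We assume a compact sublevel set, which holds when $f$ is a nonnegative loss plus weight decay.

\begin{theorem}\label{thm:variants}
Let $f\in C^1$ have a mirror group $G$ and a local minimizer $x_\star$. Let $c\in(f(x_\star),f_G)$ be regular, let $X_c$ be compact, and put $\Sigma:=\{f=c\}$. Assume one of the following.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\Phi_\rho(x)=x+\rho\,w(x)$, where $w\colon\Sigma\to\R^d$ is continuous and $\langle w,\nabla f\rangle>0$.
\item[(b)] $(x,\rho)\mapsto\Phi_\rho(x)$ is continuous on $\Sigma\times[0,\bar\rho]$, $\Phi_0$ is the identity, and $\Phi_{\bar\rho}$ commutes with $G$ and moves every point of $\Sigma$ by more than $\diam X_c$.
\end{enumerate}
Then there are $x_h\in\Sigma$ and $\rho>0$ with $\Phi_\rho(x_h)=x_\star$. The modified update therefore stops at $x_h$, although $\nabla f(x_h)\ne0$.
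\end{theorem}

The proof is in Appendix~\ref{app:variants}.

\paragraph{Which variants are covered.}
Case (a) contains every continuous positive definite preconditioning of the ascent step. This includes ASAM and Fisher SAM with their usual damping, and unnormalized SAM. It also contains $\ell_p$ perturbations for $1<p<\infty$. Case (b) allows curved, multi-step and higher-order rules with unlimited knowledge of $f$. To avoid hallucination, a rule that treats exchangeable units alike must be discontinuous or must refuse long steps at some points. Clipping \citep{adly} takes the second route. The theorem asserts existence only, and the offending step can be as long as $\diam X_c$.

\section{Dynamical properties of hallucinated minimizers}\label{sec:3}

We now show that sign symmetries give hallucinated minimizers with open basins. In this section $f$ is smooth. A global minimizer $x$ is \emph{nondegenerate} if $\argmin f$ is a smooth submanifold near $x$ with tangent space $\ker\nabla^2f(x)$ at $x$. This is the Morse--Bott condition, and it allows minimizer sets of any dimension.

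\begin{definition}[Attraction]
A hallucinated minimizer $x_h$ is \emph{attracting up to step size $\eta_0$} if every neighborhood $U$ of $x_h$ contains a neighborhood $V$ with the following property. For all $x_0\in V$ and $\eta\in(0,\eta_0]$, the iterates \eqref{eq:sam} stay in $U$ and converge at a linear rate to a hallucinated minimizer in $U$.
\end{definition}

\subsection{Even losses have attracting hallucinated minimizers}

\begin{theorem}\label{thm:even}
Let $f$ be smooth with $f(-x)=f(x)$, and let $z$ be a global minimizer of least norm. Suppose that $z$ is nonzero and nondegenerate. Then there is $\delta>0$ such that, for every $\rho\in(2\|z\|-\delta,\,2\|z\|)$, some hallucinated minimizer at radius $\rho$ is attracting up to a positive step size.
\end{theorem}

The proof is in Appendix~\ref{app:even}. Low-rank adaptation \citep{hu} has an even loss for every base model and dataset, because the loss depends on the factors $(A,B)$ through $BA$. The same holds for matrix factorization, phase retrieval and two-layer \texttt{Tanh} networks without output bias. Weight decay preserves evenness.

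\paragraph{Why sign symmetry gives stability.}
Near $-z$ write $f=\min f+\frac12\|h\|^2$ with $h$ a submersion. The residual $h(x_k^+)$ of the perturbed point evolves to first order by $I-\eta M$, where
\begin{equation}\label{eq:M}
M:=J\bigl(I+\rho\nabla u(x_h)\bigr)J^\top,\qquad J:=\nabla h(x_h^+).
\end{equation}
We call $M$ the \emph{stability matrix}. It is determined up to orthogonal similarity, since $J^\top J=\nabla^2f(x_h^+)$. We place $x_h$ next to $z$, with its gradient pointing across the origin. There $\nabla u$ is large and is governed by the Hessian at $z$, while $J$ is governed by the Hessian at $-z$. These Hessians are equal, which makes the large eigenvalues of $M$ positive to leading order. One bounded eigenvalue remains, and a cancellation shows that it is positive too.

\subsection{Transformers have them at every small radius}

A Transformer is even only in one block. When that block is dominant, however, shrinking it makes SAM act on it almost exclusively.

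\begin{theorem}\label{thm:attract}
Let $f(\theta,\xi)$ be smooth with $f(-\theta,\xi)=f(\theta,\xi)$, and let $\theta$ be dominant. Suppose that
\[
\mathcal M:=\{(\theta,\xi)\in\argmin f:\ f(0,\xi)>\min f\}
\]
is nonempty and consists of nondegenerate minimizers. Then for every sufficiently small $\Delta>0$ there are $\rho_0,\kappa>0$ with the following property. For every $\rho\in(0,\rho_0)$, there is a hallucinated minimizer $x_h$ at radius $\rho$ that is attracting up to step size $\kappa\rho^2$ and satisfies
\[
f(x_h^+)=\min f,\qquad \Delta<f(x_h)-\min f<2\Delta,\qquad \|\nabla f(x_h)\|>\kappa/\rho .
\]
\end{theorem}

The hypothesis on $\mathcal M$ holds for almost all realizable targets, in the following sense.

\begin{corollary}\label{cor:transformer}
Take a real-analytic pre-normalization Transformer of any depth and width. Fix finitely many inputs on which its predictions, as functions of all parameters, are not independent of $(W_Q,W_K)$. Let the targets be the predictions of a teacher $x_T\in\R^d$ of the same architecture. Use the squared loss, or the cross-entropy against the teacher's probabilities. Then the conclusion of Theorem~\ref{thm:attract} holds for Lebesgue-almost every $x_T$.
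\end{corollary}

Both proofs are in Appendix~\ref{app:attract}. Analyticity holds with GELU or SiLU activations and the usual positive constant in the normalization \citep[Appendix A.4]{park}.

\paragraph{Interpretation.}
From a nonempty open set of initializations, SAM drives the loss at $x_k^+$ to its global minimum, while the returned model keeps an excess loss above $\Delta$. Reducing $\rho$ does not reduce this gap. Since $\Delta$ may also be chosen as small as we like, reaching a low loss does not by itself exclude these basins. A guarantee for the warm start of \citep{park} must therefore use more than the loss value.

The top Hessian eigenvalue at $x_h^+$ has order $\rho^{-2}$, so the allowed step sizes reach a constant fraction of the usual stability limit there. The normalization gains at $x_h$ have order $1/\rho$. Some such growth is necessary: if $f$ is $L$-smooth on the segment $[x_h,x_h^+]$, then $\|\nabla f(x_h)\|\le L\rho$.

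\section{Conclusion}

Hallucinated minimizers follow from the fact that good networks break the symmetries of their architecture. They occur at almost every level between a minimizer and the best collapsed network. On compact sublevel sets they survive every continuous change of the ascent direction. In Transformers they attract the SAM iterates at every small radius.

We have not estimated the probability that standard initialization reaches these basins, and we have not treated mini-batch noise. It also remains open whether permutation symmetry alone forces attraction.

\appendix

\section{Omitted details for Section~\ref{sec:2}}

\subsection{Full proof of Theorem~\ref{thm:top}}\label{app:top}

Suppose that no such hallucinated minimizer exists. Put $Y:=X_c\cap\bar B_R(x_\star)$ and choose $\delta\in(0,R)$ with $f<c$ on $\bar B_\delta(x_\star)$. Let $K:=\{x\in Y:\|x-x_\star\|\ge\delta\}$, a compact set. We show that $Y$ deformation retracts onto $\bar B_\delta(x_\star)$.

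\paragraph{A common descent field.}
Let $x\in K$ with $f(x)=c$. The compact convex hull of $\partial f(x)\cup\{x-x_\star\}$ does not contain $0$. To see this, suppose $\alpha v+(1-\alpha)(x-x_\star)=0$ with $v\in\partial f(x)$ and $\alpha\in[0,1]$. Then $\alpha\neq0$ because $x\ne x_\star$, and $\alpha\ne1$ because $c$ is regular. So $v$ is a positive multiple of $x_\star-x$, and $x$ is hallucinated at radius $\|x-x_\star\|\le R$, contrary to assumption.

By separation and upper semicontinuity of $\partial f$, there are a vector $w_x$ and an open neighborhood $U_x$ of $x$ such that
\begin{equation}\label{eq:field}
\langle w_x,y-x_\star\rangle<-1\quad\text{and}\quad\langle w_x,v\rangle<0\qquad\text{for all }y\in U_x,\ v\in\partial f(y).
\end{equation}
For $x\in K$ with $f(x)<c$, choose $w_x$ and $U_x\subseteq\{f<c\}$ satisfying only the first inequality. A finite subcover and a partition of unity combine these vectors into a smooth, compactly supported field $w$. On an open neighborhood $U$ of $K$, the vector $w(y)$ satisfies the first inequality in \eqref{eq:field}, and it satisfies the second whenever $f(y)\ge c$.

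\paragraph{The retraction.}
Let $y(t)$ be a trajectory of $w$ starting in $K$. While it lies in $U$, the function $\frac12\|y(t)-x_\star\|^2$ decreases at rate at least $1$. By Clarke's chain rule, the derivative of $f(y(t))$ is at most $\max_{v\in\partial f(y(t))}\langle v,w(y(t))\rangle$ almost everywhere. So within $U$ the loss is nonincreasing on every time interval on which it exceeds $c$, and it therefore never rises above $c$.

Since $K$ is closed and $U$ is open, the trajectory stays in $K$ until it reaches $\bar B_\delta(x_\star)$, at a time $\tau\le R^2/2$. It crosses the boundary sphere transversally, so $\tau$ depends continuously on the starting point. Set $\tau=0$ on $\bar B_\delta(x_\star)$. Flowing for time $s\tau$, with $s\in[0,1]$, is the required retraction. Hence $Y$ is contractible, a contradiction. \qed

\subsection{Proofs of Theorem~\ref{thm:sym} and Corollary~\ref{cor:small}}\label{app:sym}

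A mirror group is isomorphic to $(\mathbb Z/2)^k$. Let $\mathcal E_j$ be the join of $j+1$ copies of the discrete set $G$, with the diagonal action. Thus $\mathcal E_0=G$, and $\mathcal E_{j+1}$ consists of $|G|$ cones glued along their common base $\mathcal E_j$. The group permutes these cones freely and transitively. We use the following Borsuk--Ulam theorem.

\begin{lemma}[\"Ozaydin \citep{ozaydin}, Volovikov \citep{volovikov}]\label{lem:BU}
Let $G=(\mathbb Z/2)^k$ act orthogonally on $\R^m$, $m\ge1$, with no nonzero vector fixed by all of $G$. Then every continuous equivariant map $\mathcal E_m\to\R^m$ has a zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Assume the weaker hypothesis that $f>c$ on $\Fix\cap\bar B_R(x_\star)$. Let $o$ be the orthogonal projection of $x_\star$ onto $\Fix$, and let $r:=\|x_\star-o\|$. Then $r>0$ because $f(x_\star)<c$. Define
\[
Y_s:=X_c\cap\bar B_s(x_\star),\qquad Y'_s:=X_c\cap\bar B_s(o).
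\]
Each $Y'_s$ is $G$-invariant, and $Y'_s\subseteq Y_{s+r}\subseteq Y'_{s+2r}$. If the conclusion fails, Theorem~\ref{thm:top} shows that $Y_s$ is contractible for all $0<s\le R$.

We construct equivariant maps $\phi_j\colon\mathcal E_j\to Y'_{(2j+1)r}$ for $0\le j\le d_G$. Start with $\phi_0(g):=gx_\star$. For $j<d_G$, the image of $\phi_j$ lies in $Y_{(2j+2)r}$, which is contractible because $(2j+2)r\le R$. Hence $\phi_j$ extends to one cone over $\mathcal E_j$ with values in $Y_{(2j+2)r}$. Extend it to the other cones by $\phi_{j+1}(gy):=g\phi_{j+1}(y)$. The definitions agree on the base because $\phi_j$ is equivariant, and the values lie in $Y'_{(2j+3)r}$.

Compose $\phi_{d_G}$ with the orthogonal projection onto $\Fix^\perp$, which has dimension $d_G$. By Lemma~\ref{lem:BU}, some value of $\phi_{d_G}$ lies in $\Fix$. By construction, this value lies in $gY_R$ for some $g\in G$. Being fixed by $g$, it lies in $Y_R$. This contradicts the hypothesis.
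\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
The point $T_\lambda x_\star$ is a local minimizer with the same loss as $x_\star$, and its distance to $\Fix$ is $\lambda\,d(x_\star,\Fix)$. Theorem~\ref{thm:sym} gives a hallucinated minimizer over it with loss $c$ and radius at most $\lambda R$.

For the last claim, note that $T_\lambda^{-1}$ maps $\Fix\cap\bar B_{\lambda R}(T_\lambda x_\star)$ into
\[
\bigl\{(\theta,\xi)\in\Fix:\ \|\theta-\theta_\star\|\le R,\ \ \|\xi-\xi_\star\|\le\lambda R\|S_\lambda^{-1}\|\bigr\}.
\]
By dominance and compactness, $f>c$ on this set for small $\lambda$. The weaker hypothesis of Theorem~\ref{thm:sym} then holds at $T_\lambda x_\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variants}}\label{app:variants}

We write $\deg(\psi,\Omega,y)$ for the Brouwer degree, which depends only on the values of $\psi$ on $\partial\Omega$. The next lemma is a case of the classical congruences for equivariant degrees. We include a direct proof.

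\begin{lemma}\label{lem:parity}
Let $\Omega\subset\R^d$ be bounded, open, $G$-invariant and disjoint from $\Fix$. If $\psi\colon\partial\Omega\to\R^d\setminus\{0\}$ is continuous and equivariant, then $\deg(\psi,\Omega,0)$ is even.
\end{lemma}

\begin{proof}
Approximate $\psi$ uniformly by a polynomial map and average over $G$. This preserves the degree, so we may assume that $\psi$ is an equivariant polynomial map on $\R^d$. Choose orthonormal coordinates in which all elements of $G$ are diagonal. Then $\psi_a(x):=\psi(x)+\diag(a)x$ is equivariant for every $a\in\R^d$.

We claim that, for almost every $a$, the Jacobian of $\psi_a$ is invertible at every zero $x\ne0$. Fix a nonempty $S\subseteq\{1,\dots,d\}$. The vectors with support exactly $S$ form an open subset of $\R^S$, on which we define $\chi(x):=(-\psi_i(x)/x_i)_{i\in S}$. A zero of $\psi_a$ with support $S$ satisfies $\chi(x)=a_S$. At any solution of this equation, the $S\times S$ block of $\nabla\psi_a(x)$ equals $-\diag(x_S)\nabla\chi(x)$.

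By Sard's theorem, for almost every $a_S$ there are at most countably many solutions, and this block is invertible at each. For each solution, $\det(\nabla\psi(x)+\diag(a))$ is a polynomial in $(a_i)_{i\notin S}$. Its coefficient of $\prod_{i\notin S}a_i$ is the determinant of that block, so it vanishes only on a null set. The exceptional set of vectors $a$ is a projection of a $\sigma$-compact set, hence measurable. Fubini's theorem and a union over $S$ prove the claim.

Choose such an $a$ small enough to preserve the degree. The degree then has the parity of the finite number of zeros of $\psi_a$ in $\Omega$. These zeros split into $G$-orbits. The size of each orbit is a power of two, and it exceeds one because $\Omega\cap\Fix=\varnothing$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Let $\Omega:=\{f<c\}$, so that $\partial\Omega\subseteq\Sigma$ and $\Omega\cap\Fix=\varnothing$. Suppose that the conclusion fails. Homotopy invariance gives
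\begin{equation}\label{eq:deg}
\deg(\Phi_\rho,\Omega,x_\star)=\deg(\mathrm{id},\Omega,x_\star)=1\qquad\text{for every admissible }\rho.
\end{equation}

In case (b), $\Phi_{\bar\rho}(\Sigma)$ misses the convex hull of $X_c$, which has the same diameter as $X_c$. This hull contains both $x_\star$ and the fixed vector $o:=|G|^{-1}\sum_ggx_\star$. Hence
\[
\deg(\Phi_{\bar\rho},\Omega,x_\star)=\deg(\Phi_{\bar\rho}-o,\Omega,0).
\]
The right side is even by Lemma~\ref{lem:parity}, contradicting \eqref{eq:deg}.

In case (a), the fields $w_t:=(1-t)w+t\nabla f$, $t\in[0,1]$, have positive inner product with $\nabla f$ on $\Sigma$. By compactness, their norms are at least some $\mu>0$. For $\bar\rho>\diam X_c/\mu$, the homotopy $x+\bar\rho\,w_t(x)$ avoids $x_\star$. So $\Phi_{\bar\rho}$ has the same degree as the equivariant map $x+\bar\rho\nabla f(x)$. That degree is even by the argument for (b), again contradicting \eqref{eq:deg}.
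\end{proof}

\section{Omitted details for Section~\ref{sec:3}}

By the Morse--Bott lemma \citep{banyaga}, near a nondegenerate minimizer we can write $f=\min f+\frac12\|h\|^2$ with $h$ a smooth submersion. At zeros of $h$ we have $\nabla^2f=\nabla h^\top\nabla h$. We also use the identity
\begin{equation}\label{eq:du}
\nabla u=\|\nabla f\|^{-1}(I-uu^\top)\nabla^2f .
\end{equation}

\subsection{A criterion for attraction}

\begin{lemma}\label{lem:contract}
Let $x_h$ be a hallucinated minimizer over a nondegenerate global minimizer, with stability matrix $M$ as in \eqref{eq:M}. If $\eta_0>0$ and $I-\eta_0M$ has spectral radius below $1$, then $x_h$ is attracting up to step size $\eta_0$. Such an $\eta_0$ exists whenever $M$ is positive stable.
\end{lemma}

\begin{proof}
Choose a norm $|\cdot|$ and $\alpha>0$ such that $|I-\eta_0M|\le1-2\alpha\eta_0$ in the induced operator norm. By convexity, $|I-\eta M|\le1-2\alpha\eta$ for $0<\eta\le\eta_0$.

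Put $e(x):=h(x^+)$, so that $\nabla f(x^+)=\nabla h(x^+)^\top e(x)$ and $M=\nabla e(x_h)\nabla h(x_h^+)^\top$. Given $U$, choose a ball $B:=\bar B_{2\delta}(x_h)\subseteq U$ and a constant $C$ such that, for all $x,y\in B$,
\[
\nabla f(x)\neq0,\qquad \bigl|\nabla e(y)\nabla h(x^+)^\top-M\bigr|\le\alpha,\qquad\|\nabla f(x^+)\|\le C|e(x)|.
\]
Let $V:=\{x:\|x-x_h\|<\delta,\ C|e(x)|<\alpha\delta\}$ and $x_0\in V$.

Suppose that $x_j\in B$ and $|e(x_j)|\le(1-\alpha\eta)^j|e(x_0)|$ for all $j\le k$. Summing the steps gives $\|x_{k+1}-x_0\|\le C|e(x_0)|/\alpha<\delta$, so $x_{k+1}\in B$. Integrating along the last step gives
\[
e(x_{k+1})=\Bigl(I-\eta\int_0^1\nabla e\bigl(x_k+t(x_{k+1}-x_k)\bigr)\nabla h(x_k^+)^\top dt\Bigr)e(x_k).
\]
Hence $|e(x_{k+1})|\le(1-\alpha\eta)|e(x_k)|$, which closes the induction. The steps decay geometrically, so $x_k$ converges linearly to a point of $B$ where $e=0$ and $\nabla f\ne0$.

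The last assertion holds because $|1-\eta\mu|<1$ for small $\eta>0$ whenever $\operatorname{Re}\mu>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:even}}\label{app:even}

\begin{lemma}\label{lem:branch}
Under the assumptions of Theorem~\ref{thm:even}, there are smooth curves $x_s\in\R^d$ and $\sigma_s>0$, defined for $s$ near $0$, with
\[
x_0=z,\qquad\sigma_0=2\|z\|,\qquad \tfrac{d}{ds}\sigma_s\big|_{s=0}<0.
\]
For all small $s>0$, the point $x_s$ is a hallucinated minimizer at radius $\sigma_s$ over a nondegenerate global minimizer, and its stability matrix is positive stable.
\end{lemma}

\begin{proof}
Write $f=\min f+\frac12\|h\|^2$ near $-z$ and set $J:=\nabla h(-z)$. Evenness gives
\[
H:=\nabla^2f(z)=\nabla^2f(-z)=J^\top J.
\]
Let $N$ be the range of $H$, which is the normal space of $\argmin f$ at $-z$. Since $-z$ is a minimizer of least norm, $z\in N$.

\paragraph{The curve.}
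Let $H^\dagger$ be the pseudoinverse. For $\nu\in N$ define
\[
x(s,\nu):=z+sH^\dagger\nu,\qquad a(s,\nu):=\int_0^1\nabla^2f(z+tsH^\dagger\nu)\,H^\dagger\nu\,dt .
\]
Then $\nabla f(x(s,\nu))=s\,a(s,\nu)$ and $a(0,\nu)=\nu$. The equation
\[
h\bigl(x(s,\nu)+a(s,\nu)\bigr)=0
\]
holds at $(s,\nu)=(0,-2z)$. Its derivative in $\nu$ there is $J|_N$, which is invertible. The implicit function theorem gives a smooth solution $\nu(s)$. Denote the resulting values of $x$ and $a$ by $x_s$ and $a_s$, and put
\[
z_s:=x_s+a_s\in\argmin f,\qquad \sigma_s:=\|a_s\|,\qquad v_s:=a_s/\sigma_s .
\]
For small $s>0$ we have $\nabla f(x_s)=s\sigma_sv_s\ne0$, and so $x_s^+=z_s$ at radius $\sigma_s$.

The vector $v:=v_0=-z/\|z\|$ lies in $N$. The velocity of $z_s$ at $s=0$ is tangent to $\argmin f$, hence orthogonal to $v$. Differentiating $\sigma_s=\|z_s-x_s\|$ therefore gives
\[
\tfrac{d}{ds}\sigma_s\big|_{s=0}=-2\|z\|\,v^\top H^\dagger v<0 .
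\]

\paragraph{The large eigenvalues.}
Put $J_s:=\nabla h(z_s)$, $H_s:=\nabla^2f(x_s)$ and $P_s:=I-v_sv_s^\top$. By \eqref{eq:du}, the stability matrix at $x_s$ is $s^{-1}B(s)$, where
\[
B(s):=sJ_sJ_s^\top+J_sP_sH_sJ_s^\top
\]
is smooth through $s=0$. With $K:=JJ^\top$ and $L:=JP_0J^\top$, we have $B(0)=LK$.

The matrix $K$ is positive definite. The matrix $L$ is positive semidefinite, and its kernel is spanned by the unique $\ell$ with $J^\top\ell=v$. Since $B(0)$ is similar to $K^{1/2}LK^{1/2}$, it has a simple eigenvalue $0$ and all its other eigenvalues are positive. The latter keep positive real part for small $s$.

\paragraph{The remaining eigenvalue.}
The simple eigenvalue continues as a smooth real function $\mu(s)$ with $\mu(0)=0$. Its left and right eigenvectors at $s=0$ are $\ell$ and $K^{-1}\ell$. Since $P_s$ is an orthogonal projection,
\[
\ell^\top B(s)K^{-1}\ell=s\,\ell^\top J_sJ_s^\top K^{-1}\ell+\bigl\langle P_sJ_s^\top\ell,\ P_sH_sJ_s^\top K^{-1}\ell\bigr\rangle .
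\]
Both vectors in the inner product vanish at $s=0$, because $J^\top\ell=v$ and $HJ^\top K^{-1}\ell=J^\top\ell=v$. The inner product is therefore $O(s^2)$. The derivative formula for a simple eigenvalue gives
\[
\mu'(0)=\frac{\ell^\top B'(0)K^{-1}\ell}{\ell^\top K^{-1}\ell}=\frac{\|\ell\|^2}{\ell^\top K^{-1}\ell}>0 .
\]
Hence $B(s)$ is positive stable for all small $s>0$.
\end{proof}

The radii $\sigma_s$ for small $s>0$ fill an interval $(2\|z\|-\delta,\,2\|z\|)$. Lemma~\ref{lem:contract} now proves Theorem~\ref{thm:even}.

\subsection{Proofs of Theorem~\ref{thm:attract} and Corollary~\ref{cor:transformer}}\label{app:attract}

We need a consequence of Sard's theorem. The manifold below may have components of different dimensions.

\begin{lemma}\label{lem:sard}
Let $\pi$ be a smooth map from an embedded submanifold of $\R^d$ to $\R^q$, and let $r$ be its maximal rank. For almost every point $x$ of rank $r$, every point of the fiber $\pi^{-1}(\pi(x))$ has rank $r$. Near each point of such a fiber the rank is constant, and the fiber is a submanifold with tangent space $\ker d\pi$.
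\end{lemma}

\begin{proof}
The case $r=0$ is immediate. Otherwise, for each coordinate projection $P\colon\R^q\to\R^r$, let $U_P$ be the open set on which $P\pi$ is a submersion. These finitely many sets cover the points of rank $r$. The critical values of $P\pi$ form a null set, and its preimage in $U_P$ is null because $P\pi$ is a submersion there. For every other $x\in U_P$, the value $P\pi(x)$ is regular, so $\pi$ has rank $r$ on the whole fiber through $x$. Maximal rank is an open condition, and the rest is the constant rank theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attract}]
We first find a stable hallucinated minimizer with $\xi$ frozen, and then show that it persists in the rescaled full system.

\paragraph{Choosing a slice.}
The set $\mathcal M$ is relatively open in $\argmin f$, so it is an embedded submanifold. Apply Lemma~\ref{lem:sard} to $\pi(\theta,\xi):=\xi$ on $\mathcal M$. This gives $\xi_\star\in\pi(\mathcal M)$ whose whole fiber has maximal rank.

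Put $g:=f(\cdot,\xi_\star)$. This function is even, $\min g=\min f<g(0)$, and the fiber is $\argmin g\times\{\xi_\star\}$. So $\argmin g$ is a submanifold with tangent space
\[
\{t:(t,0)\in\ker\nabla^2f\}=\ker\nabla^2g,
\]
where the equality uses $\nabla^2f\succeq0$. Thus all global minimizers of $g$ are nondegenerate, and Lemma~\ref{lem:branch} applies to $g$.

Along the curve of that lemma, the excess loss is continuous, zero at $s=0$ and positive for small $s>0$. For every small $\Delta$ we can therefore fix a hallucinated minimizer $\bar\theta$ of $g$, at some radius $\sigma$ and over some $\bar z\in\argmin g$, such that
\[
g(\bar\theta)=\min f+\tfrac32\Delta
\]
and its stability matrix is positive stable. Set $\bar x:=(\bar\theta,\xi_\star)$ and $x_\star:=(\bar z,\xi_\star)\in\mathcal M$. Let $Z_0$ be the Jacobian of $\theta\mapsto\theta+\sigma\nabla g/\|\nabla g\|$ at $\bar\theta$.

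Near $x_\star$ write $f=\min f+\frac12\|h\|^2$ with $h$ a submersion. After an orthogonal change of the target coordinates,
\begin{equation}\label{eq:block}
\nabla h(x_\star)=\begin{pmatrix}J_1&J_2\\0&J_3\end{pmatrix},
\end{equation}
where the columns are split as $(\theta,\xi)$, and $J_1$ and $J_3$ have full row rank. The second block row may be absent. Since $\nabla^2g(\bar z)=J_1^\top J_1$, the matrix $M_0:=J_1Z_0J_1^\top$ is a stability matrix of $g$ at $\bar\theta$. Hence it is positive stable.

\paragraph{Rescaling.}
Let $\rho:=\lambda\sigma$ and $E:=\lambda T_\lambda^{-1}=\diag(I,E')$. The matrix $E'$ is invertible, and dominance says that $E\to E_0:=\diag(I,0)$ as $\lambda\to0$. Differentiating $f\circ T_\lambda=f$ gives
\begin{equation}\label{eq:scaled}
\nabla f(T_\lambda x)=\lambda^{-1}E\nabla f(x),\qquad\nabla^2f(T_\lambda x)=\lambda^{-2}E\nabla^2f(x)E .
\end{equation}
With $\hat u:=E\nabla f(x)/\|E\nabla f(x)\|$, define
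\[
\Psi(x,E):=x+\sigma E\hat u,\qquad Z(x,E):=I+\sigma\,\frac{(I-\hat u\hat u^\top)E\nabla^2f(x)E}{\|E\nabla f(x)\|}.
\]
By \eqref{eq:du} and \eqref{eq:scaled}, at radius $\rho$ we have
\[
(T_\lambda x)^+=T_\lambda\Psi(x,E),\qquad I+\rho\nabla u(T_\lambda x)=Z(x,E).
\]
Both $\Psi$ and $Z$ are smooth near $(\bar x,E_0)$, because $\nabla g(\bar\theta)\ne0$. Their values at that point are $x_\star$ and $\diag(Z_0,I)$.

\paragraph{Existence in the full system.}
The map $h(\Psi(x,E))$ vanishes at $(\bar x,E_0)$. Its Jacobian in $x$ there is
\[
\begin{pmatrix}J_1&J_2\\0&J_3\end{pmatrix}\begin{pmatrix}Z_0&*\\0&I\end{pmatrix}=\begin{pmatrix}J_1Z_0&*\\0&J_3\end{pmatrix}.
\]
This matrix is surjective, since $M_0$ is invertible and $J_3$ has full row rank. By the implicit function theorem, for all small $\lambda$ there are points $x_\lambda\to\bar x$ with $y_\lambda:=\Psi(x_\lambda,E)\in\mathcal M$ and $y_\lambda\to x_\star$.

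Thus $x_h:=T_\lambda x_\lambda$ is a hallucinated minimizer at radius $\rho$ over the nondegenerate global minimizer $T_\lambda y_\lambda$. As $\lambda\to0$,
\begin{equation}\label{eq:limits}
f(x_h)\to\min f+\tfrac32\Delta,\qquad\rho\,\|\nabla f(x_h)\|\to\sigma\|\nabla g(\bar\theta)\|>0 .
\end{equation}

\paragraph{Stability in the full system.}
On $\mathcal M$, the kernel of the partial Jacobian $\nabla_\theta h$ is identified with $\ker d\pi$. By the choice of $\xi_\star$, the rank of $\nabla_\theta h$ is therefore constant on $\mathcal M$ near $x_\star$, and its range varies continuously. So there are orthogonal matrices $O_\lambda\to I$ such that $J_\lambda:=O_\lambda\nabla h(y_\lambda)$ has the block form \eqref{eq:block}, with blocks $J_{i,\lambda}\to J_i$.

Use the submersion $O_\lambda h\circ T_\lambda^{-1}$ near $x_h^+$. The stability matrix at $x_h$ is then $\lambda^{-2}M_\lambda$, where
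\[
M_\lambda:=J_\lambda E\,Z_\lambda\,EJ_\lambda^\top,\qquad Z_\lambda:=Z(x_\lambda,E).
\]
Some eigenvalues of $M_\lambda$ may tend to zero, so continuity of the spectrum is not enough. We use a Lyapunov function instead.

By Lyapunov's theorem, there is a symmetric $\Gamma_1\succ0$ with $\Gamma_1M_0+M_0^\top\Gamma_1=2I$. Let $\Gamma:=\diag(\Gamma_1,I)$ and $\|p\|_\Gamma^2:=p^\top\Gamma p$. For $p=(p_1,p_2)$, split like the rows of \eqref{eq:block}, define
\[
\zeta:=E'J_{3,\lambda}^\top p_2,\qquad \omega:=(p_1,\zeta),\qquad\tilde\omega:=(\Gamma_1p_1,\zeta),\qquad A_\lambda:=\begin{pmatrix}J_{1,\lambda}^\top&0\\E'J_{2,\lambda}^\top&I\end{pmatrix}.
\]
Then $EJ_\lambda^\top p=A_\lambda\omega$ and $EJ_\lambda^\top\Gamma p=A_\lambda\tilde\omega$. Moreover, $A_\lambda^\top Z_\lambda A_\lambda\to\diag(M_0,I)$, and $\langle\tilde\omega,\diag(M_0,I)\,\omega\rangle=\|\omega\|^2$. For all small $\lambda$ and all $p$, it follows that
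\[
\langle\Gamma p,M_\lambda p\rangle=\langle\tilde\omega,A_\lambda^\top Z_\lambda A_\lambda\omega\rangle\ge\tfrac12\|\omega\|^2,\qquad
\|M_\lambda p\|_\Gamma^2=\|J_\lambda EZ_\lambda A_\lambda\omega\|_\Gamma^2\le C\|\omega\|^2,
\]
with $C>0$ independent of $\lambda$. For $\tau:=1/(2C)$ we obtain
\[
\|(I-\tau M_\lambda)p\|_\Gamma^2\le\|p\|_\Gamma^2-\tfrac\tau2\|\omega\|^2 .
\]
If $p\ne0$ then $\omega\ne0$, because $E'$ is invertible and $J_{3,\lambda}$ has full row rank. Hence $I-\tau M_\lambda$ has spectral radius below $1$.

By Lemma~\ref{lem:contract}, $x_h$ is attracting up to step size $\tau\lambda^2=\tau\rho^2/\sigma^2$. Together with \eqref{eq:limits}, this proves the theorem for any positive $\kappa<\min\{\tau/\sigma^2,\ \sigma\|\nabla g(\bar\theta)\|\}$ and a sufficiently small $\rho_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transformer}]
The loss is even in $\theta=(W_Q,W_K)$, and this block is dominant by \eqref{eq:scale}. It remains to check the hypothesis on $\mathcal M$.

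Let $F(x)$ be the real-analytic vector of outputs on the given inputs. For cross-entropy, subtract the last logit of each prediction from the others and omit it. In both cases $f=\mathcal L\circ F$, where $\mathcal L$ has the unique minimizer $F(x_T)$ and a positive definite Hessian there. Hence $\argmin f=F^{-1}(F(x_T))$, and $\ker\nabla^2f=\ker\nabla F$ on this set.

A nonzero real-analytic function on $\R^d$ vanishes only on a null set. Applied to the minors of $\nabla F$, this shows that $F$ has maximal rank almost everywhere. By Lemma~\ref{lem:sard}, all global minimizers of $f$ are nondegenerate for almost every $x_T$.

By assumption, the analytic function $\|F(\theta,\xi)-F(0,\xi)\|^2$ is not identically zero. It is therefore positive at almost every $x_T$, and then $x_T\in\mathcal M$. Theorem~\ref{thm:attract} applies.
\end{proof}

\subsection{Comparison with the earlier attraction condition}\label{app:compare}

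Theorem~3.1 of \citep{park} requires the symmetric part of $I+\rho\nabla u(x_h)$ to be positive definite. The existence proofs there choose $x_h$ as the point farthest from $x_\star$ in a component of a superlevel set. Such a point is a local maximizer of $f$ on the sphere of radius $\rho$ about $x_\star$.

Let $d\ge2$ and $f\in C^2$, and take a unit vector $t\perp u(x_h)$. The second derivative of $f$ along the great circle through $x_h$ in direction $t$ is
\[
t^\top\nabla^2f(x_h)t+\|\nabla f(x_h)\|/\rho\le0.
\]
By \eqref{eq:du}, $t^\top(I+\rho\nabla u(x_h))t\le0$, so that condition fails. Lemma~\ref{lem:contract} asks for less. It tests only the directions normal to the minimizer set at $x_h^+$, and it requires only a condition on eigenvalues.

\end{document}
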